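# Almost tight ETH lower bounds for bin packing with extra bins and for multiple knapsack with many bins

Claude

*Autonomous unpublished manuscript*

## Abstract

Jansen showed that a packing into $OPT+1$ bins can be computed in time $2^{O(OPT\log^2 OPT)}+O(n)$. We prove that this exponent is optimal up to a factor $OPT^{o(1)}$, unless the Exponential Time Hypothesis (ETH) fails. More precisely, assume ETH and let the sizes be encoded in binary. Then for every $\delta>0$ there is an $\alpha>0$ such that no algorithm with running time $2^{O(OPT^{1-\delta})}\mathrm{poly}(|I|)$ has additive error at most $\alpha\sqrt{\log OPT/\log\log OPT}$. This holds even if all sizes lie in $(1/4,1/2)$. In contrast, additive error $O(\log OPT)$ is achievable in randomized polynomial time.

Under the same hypothesis we exclude $(1-\epsilon)$-approximations for the multiple knapsack problem in time $2^{O((1/\epsilon)^{1-\delta})}\mathrm{poly}(|I|)$, even for unit profits and $\Omega_\delta\big(\frac1\epsilon\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}\big)$ identical bins. Both results follow from a reduction of almost linear size from 3-SAT to bin packing with an additive gap.

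## 1 Introduction

An instance $I$ of bin packing is a list of $n$ items with rational sizes in $(0,1]$, and $OPT(I)$ is the least number of unit bins that hold all of them. In the multiple knapsack problem (MKP) the bins and their capacities are part of the input, every item has a profit, and one asks for a most profitable set of items that fits into the bins. All numbers are encoded in binary, and $|I|$ denotes the length of the input.

The Exponential Time Hypothesis (ETH) asserts that, for some $\gamma>0$, no algorithm solves 3-SAT on $N$ variables in time $O(2^{\gamma N})$ [7]. Algorithms are deterministic unless stated otherwise. Logarithms have base two, and we write

$$\lambda(m)=\sqrt{\log m/\log\log m}.$$

**Results.** Jansen [8] gave an approximation scheme for MKP with running time $2^{O((1/\epsilon)\log^4(1/\epsilon))}+\mathrm{poly}(n)$. His paper contains three further algorithms, which are our subject.

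- A packing into $OPT+1$ bins can be found in time $2^{O(OPT\log^2OPT)}+O(n)$ ([8, Theorem 2.3]; see also [9]).
- A packing into $\max\{OPT+1,(1+\epsilon)OPT\}$ bins can be found in time $2^{O((1/\epsilon)\log^4(1/\epsilon))}+\mathrm{poly}(n,1/\epsilon)$ ([8, Theorem 2.4]).
- MKP can be approximated within $1-\epsilon$ in time polynomial in $n$ and $1/\epsilon$ if at least $C(1/\epsilon)\log^2(1/\epsilon)$ bins have the largest capacity, where $C$ is a suitable constant ([8, Theorem 2.2]).

Jansen, Land and Land [10] proved under ETH that MKP has no approximation scheme with running time $2^{o(1/\epsilon)}\mathrm{poly}(|I|)$, already for two bins. Strong lower bounds are also known for exact bin packing [3, 9, 10]. None of these applies to the three algorithms above, since each of the three may waste an entire bin.

Hardness results that survive an extra bin are recent. OpenAI [14] proved that every constant additive error is NP-hard to achieve, and refuted the modified round-up conjecture. Doron-Arad [5] extended the hardness to error $\Omega(\log^*OPT)$ with three items per bin. Both use a reduction from vertex cover that repeats each edge $\Omega(|V|)$ times. Its size is at least quadratic, so it cannot give an ETH bound with an exponent larger than $O(\sqrt{OPT})$. Ripatti [15] constructed instances on which the configuration LP has additive integrality gap $\Omega(\lambda(OPT))$. The best additive error known in polynomial time is $O(\log OPT)$, by the randomized algorithm of Hoberg and Rothvoss [6], which improves on Karmarkar and Karp [11].

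Our main result is the following.

**Theorem 1.1** *Assume ETH, and consider bin packing instances $I$ with $3m$ items of sizes in $(1/4,1/2)$.*

*(a) For every $\delta>0$ there is an $\alpha>0$ such that no algorithm with running time $2^{O(m^{1-\delta})}\mathrm{poly}(|I|)$ distinguishes $OPT(I)=m$ from $OPT(I)>m+\alpha\lambda(m)$.*

*(b) For every integer $c\ge1$ there is a constant $C$ such that no algorithm with running time*
$$2^{O\left(m/2^{C\sqrt{\log m\log\log m}}\right)}\,\mathrm{poly}(|I|)$$
*distinguishes $OPT(I)=m$ from $OPT(I)>m+c$.*

Under ETH, the best possible exponent for $OPT+1$ bins is therefore $OPT^{1\pm o(1)}$, and it remains so for any constant number of extra bins. By taking $\epsilon=1/m$ we also exclude algorithms that use $(1+\epsilon)OPT+O(1)$ bins and run in time $2^{O((1/\epsilon)^{1-\delta})}\mathrm{poly}(|I|)$. So the first two algorithms above are almost optimal. For the third we obtain:

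**Theorem 1.2** *Assume ETH. For every $\delta>0$ there is an $\alpha'>0$ such that no algorithm with running time $2^{O((1/\epsilon)^{1-\delta})}\mathrm{poly}(|I|)$ approximates MKP within $1-\epsilon$, even if all profits are $1$, all bins are identical, and there are at least $(\alpha'/\epsilon)\lambda(1/\epsilon)$ bins.*

Thus, if the required number of largest bins is lowered by a polylogarithmic factor, the dependence on $1/\epsilon$ jumps from polynomial to almost exponential.

**Techniques.** One extra bin allows a packing to shift a whole sorted list of items by one position. This can spoil a bin in every gadget of a reduction. If $s$ gadgets draw on a common list, these errors add up, and the natural remedy is to repeat each constraint $\Omega(s)$ times. Our task is to avoid this repetition.

We lay out the formula in a grid of growing dimension and write the coordinates of each gadget into the item sizes, one digit per coordinate. Grids of large fixed dimension were used for ETH bounds by Marx and Sidiropoulos [13], and Chen, Jansen and Zhang [4] used indices with several digits for scheduling. With extra bins, a plain encoding would multiply the number of errors at a gadget by a constant for every digit. Our main new ingredient is an encoding in which each digit also splits every variable gadget into $B$ copies. The number of copies then grows by a factor $B$ per digit, and the number of errors by at most $B+18$. For $B$ proportional to the dimension, $c$ extra bins cause only $O(c)$ errors in an average copy of *every* variable. In particular, no PCP theorem is needed.

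The clause gadgets combine two earlier ideas. The use of overlapping intervals, and of trees that compete for a common supply of lengths, is due to OpenAI [14]. Giving every tree node its own scale, with a branching number that grows geometrically with the depth, is due to Ripatti [15]. Our Lemma 3.4 adapts his localization argument. We also use the encoding of an interval by three items from [5, 15], and the prefix counting that [14] applies to a single list of labels. We prove all of these in the form we need.

**Organization of the paper.** Section 2 transforms a formula into one on a grid. Section 3 turns the grid formula into a problem about intervals that tolerates local errors. In Section 4 we define the item sizes, bound the errors caused by extra bins and prove Theorem 1.1. Section 5 treats MKP.

## 2 Formulas on a Grid

We call a CNF formula *sparse* if each clause has one to three literals and each variable occurs one to three times. Its *size* $s$ is the number of variables plus the number of clauses. By the sparsification lemma [7] and the usual replacement of a variable by a cycle of copies [16], ETH excludes an algorithm with running time $2^{o(s)}$ for the satisfiability of sparse formulas. Our reduction has four steps.

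(1) Route the occurrences of the variables through a grid.

(2) Replace each edge of the routing by many copies of a variable gadget.

(3) Build a tree for each clause and each choice of copies of its variables.

(4) Encode the gadgets and their coordinates in the item sizes.

### 2.1 Routing

Put a token on every point of $\{1,\dots,R\}^D$. A *round* selects a coordinate $i$ and swaps the tokens on some disjoint pairs of points $g,g+e_i$. The following fact is known [1, 2].

**Lemma 2.1** *Every permutation of the tokens can be realized by $(2D-1)R$ rounds, which can be computed in time polynomial in $R^D$.*

**Proof:** For $D=1$ use odd-even transposition sort, which takes $R$ rounds [12]. For $D>1$ consider the lines parallel to the last axis. Form a bipartite multigraph with one edge per token, from its present line to its target line. This graph is $R$-regular and splits into $R$ perfect matchings.

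In $R$ rounds, move the tokens of the $j$-th matching to height $j$ within their lines. Then bring every token to its target line, by induction within each hyperplane of fixed height. Finally use $R$ rounds within the lines. The sequence of selected coordinates does not depend on the permutation, so all hyperplanes can be treated simultaneously. ∎

### 2.2 Sites and links

A *site* is a vector $v=(v_0,\dots,v_D)\in\{1,\dots,H\}^{D+1}$ whose coordinates are all even or all odd. We call $v_0$ its *layer*. A *link* joins an even site $v$ and an odd site $v'$ with $|v_i-v'_i|=1$ for all $i$. We identify the link with the vector $x$ given by $x_i=\max\{v_i,v'_i\}$. No information is lost, since $v_i$ is the even and $v'_i$ the odd member of $\{x_i-1,x_i\}$.

A *grid formula* consists of a set of links, which serve as its Boolean variables, and of clauses assigned to their endpoints. We require:

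**(G1)** Each site has at most four clauses. Each of them consists of one to three literals of distinct links incident to that site.

**(G2)** For each layer, the difference $v'-v$ takes at most six values over all links $\{v,v'\}$ of the formula with $v$ in that layer.

**Lemma 2.2** *Given a sparse formula $\varphi$ of size $s$ and an integer $2\le D\le\log s$, we can compute in polynomial time an equisatisfiable grid formula with $H=O(Ds^{1/D})$. It has at least $s$ and at most $O(Ds^{1+1/D})$ links.*

**Proof:** Let $R=2\lceil s^{1/D}\rceil$, $T=(2D-1)R$ and $H=2T+3$. Note that $R^D\le4^Ds\le s^3$. Partition $\{1,\dots,R\}^D$ into the squares
$$\{2k-1,2k\}\times\{2l-1,2l\}\times\{g_3\}\times\dots\times\{g_D\}.$$
The *center* of such a square is the vector $(4k-1,4l-1,2g_3+1,\dots,2g_D+1)$. There are at least $s$ squares, so each variable and each clause can get its own.

Give each occurrence of a variable in a clause its own source point in the square of the variable, and its own target point in the square of the clause. Extend this to a permutation and apply Lemma 2.1.

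Let $g^0,\dots,g^T$ be the successive positions of the token of an occurrence. Put $\bar g^t_i=g^{t-1}_i+g^t_i$ if these two numbers differ, and $\bar g^t_i=2g^t_i+1$ otherwise. Let $\sigma$ and $\sigma'$ be the centers for the variable and the clause. The *wire* of the occurrence is the path of sites
$$(1,\sigma),\ (2,2g^0),\ (3,\bar g^1),\ (4,2g^1),\ \dots,\ (2T+2,2g^T),\ (2T+3,\sigma').$$
We use all links on all wires. There are between $s/2$ and $3s$ wires with $2T+2$ links each.

Between two consecutive layers the links have at most two directions. The exceptions are the first and the last pair of layers, where they have at most four. This gives (G2). An even site lies on only one wire, and hence so does every link. An odd site outside the first and last layer has at most two possible predecessors, so it lies on at most two wires.

At each inner site of a wire we add two clauses that force its two links on this wire to be equal. At the site of a variable we force its at most three links to be equal, using at most four clauses. At the site of a clause we place that clause, with each occurrence replaced by the last link of its wire. Now (G1) holds, and the new formula is satisfiable if and only if $\varphi$ is. ∎

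## 3 Instances with Starts, Lengths and Ends

Fix a grid formula $\psi$, an integer $d\ge16$ and a set of $P\ge1$ *copy indices*. For each link $x$ and each copy index $\beta$ we take a separate real line, the *track* $(x,\beta)$.

We create items of three kinds. *Starts* and *ends* are points on tracks, and *lengths* are non-negative numbers. Each start and each length has an *owner*, which is a site or a link. A triple $(p,z,q)$ of a start, a length and an end is *proper* if

- $p$ and $z$ have the same owner,
- $p$ and $q$ lie on the same track, and
- $p+z\le q$.

Such a triple *occupies* the interval $[p,p+z)$ of its track, and we say that the owner of $p$ owns this interval. A *schedule* is a set of proper triples that uses no item twice. It is *perfect* if it uses all items.

Starts and ends are always created in pairs, as the endpoints of a *reference interval* $[p,q)$. Each owner receives as many lengths as starts. For a point $y$ on a track, let $\mathrm{load}(y)$ be the number of occupied intervals that contain $y$, and let $\mathrm{ref}(y)$ be the number of reference intervals that contain $y$. Counting on this track, we have

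$$\mathrm{ref}(y)=\#\{\text{starts}\le y\}-\#\{\text{ends}\le y\}.\tag{1}$$

### 3.1 Gadgets for variables and clauses

**Variables.** On each track of a link $x$, the interval $[0,1)$ is the *region* of the literal $x$, and $[1,2)$ is the region of $\neg x$. For each of these $2P$ regions we create $d$ reference intervals equal to the region. Their starts are owned by $x$. In addition, $x$ owns $dP$ lengths $1$ and $dP$ lengths $0$.

We split each region into two half-open *lanes* of length $1/2$. The left lane is reserved for the even endpoint of $x$ and the right lane for the odd endpoint.

**Clauses.** Put
$$b_h=P^4(100d)^{h+1}\quad(h\ge0),\qquad Q=5b_{3d}.$$
Consider a site $v$, one of its clauses $\ell_1\vee\dots\vee\ell_r$, and copy indices $\beta_1,\dots,\beta_r$. For each such choice we build a rooted tree. Its $j$-th lane is the lane reserved for $v$ in the region of $\ell_j$ on the track with copy index $\beta_j$.

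The edges of the tree carry labels $(j,i)$, and we call such an edge a *step in lane $j$*. A vertex is a leaf if the path from the root to it contains $d$ steps in one lane. All other vertices are called *nodes*. A node of depth $h$ has one child for each label $(j,i)$ with $1\le j\le r$ and $1\le i\le b_h$. Since $r\le3$, the tree has depth less than $3d$.

The site $v$ has at most $4P^3$ trees. We number their nodes $1,2,\dots$, tree after tree and each tree in preorder, and identify a node with its number. Node $\nu$ has the *unit* $u_\nu=Q^{-\nu-1}$.

Each vertex of a tree has an *anchor* $a_j$ in each lane $j$. For the root it is the left endpoint of the lane. The step $(j,i)$ from a node $\nu$ increases $a_j$ by $(4i+2)u_\nu$ and leaves the other anchors unchanged.

A node $\nu$ of depth $h$ contributes the reference intervals
$$\big[\,a_j(\nu)+4iu_\nu,\ a_j(\nu)+(4i+1)u_\nu\big),\qquad 1\le j\le r,\quad 1\le i\le b_h.$$
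It also contributes $b_h$ *long* lengths $5u_\nu$ and $(r-1)b_h$ *short* lengths $u_\nu$. All these starts and lengths are owned by $v$.

A node has at most $Q$ children and as many starts as children. Hence the number of starts of any owner is at most

$$\Gamma=4P^3Q^{3d}=2^{O(d\log P+d^2\log d)}.\tag{2}$$

The *window* of a node $\nu$ in lane $j$ is $W_j(\nu)=[a_j(\nu),a_j(\nu)+Qu_\nu)$. The windows of a root lie inside their lanes. If a node $\mu$ is a child of $\nu$, then $Qu_\mu\le u_\nu$, and therefore

$$W_j(\mu)\subseteq[a_j(\mu),a_j(\mu)+u_\nu)\subseteq W_j(\nu).\tag{3}$$

Consequently $W_j(\nu)$ contains all starts and anchors in lane $j$ of the subtree of $\nu$. For a start $p$ of a node $\nu$ we call $[p+u_\nu,p+5u_\nu)$ its *extension*. It lies in the window of $\nu$ as well.

**Lemma 3.1** *Each point of a lane lies in at most one reference interval of a node, and in at most $d$ extensions.*

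**Proof:** Let $y_0$ be the left endpoint of the lane. All nodes that use the lane belong to one site, and their windows there lie in $[y_0,y_0+1/Q)$. For a point $y$ in this range, let its *digit at position $\nu$* be $\lfloor(y-y_0)/u_\nu\rfloor \bmod Q$.

Suppose that the lane is the $j$-th lane of the tree of $\nu$. The anchor $a_j(\nu)$ has the digit $4i+2$ at each proper ancestor from which the path to $\nu$ takes a step $(j,i)$. Its other digits are zero. So it has at most $d-1$ non-zero digits, and none of them is divisible by four. Every point of $W_j(\nu)$ has the same digits as $a_j(\nu)$ before position $\nu$.

If $y$ lies in the $i$-th reference interval of $\nu$, then its first non-zero digit divisible by four is $4i$, at position $\nu$. Thus $y$ determines the interval.

The extensions of one node in the lane are disjoint, and their points have a non-zero digit at the position of that node. If $y$ lies in extensions of nodes $\nu_1<\dots<\nu_k$, then the anchor of $\nu_k$ has non-zero digits at $\nu_1,\dots,\nu_{k-1}$. Hence $k\le d$. ∎

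### 3.2 Satisfiable formulas

**Lemma 3.2** *If $\psi$ is satisfiable, then there is a perfect schedule.*

**Proof:** Fix a satisfying assignment. We first pair the starts with the lengths. A link gives length $0$ to its starts in the regions of its true literal, and length $1$ to its other starts. In each tree we select one lane whose literal is true. Every node of the tree gives its long lengths to its starts in this lane, and its short lengths to its remaining starts.

Compare the resulting intervals $[p,p+z)$ with the reference intervals. In the region of a false literal they coincide. In the region of a true literal, $d$ intervals that cover the whole region have disappeared and some extensions have been added. By Lemma 3.1 we have $\mathrm{load}(y)\le\mathrm{ref}(y)$ everywhere.

By (1), for each $y$ the number of values $p+z\le y$ on a track is therefore at least the number of ends $q\le y$. So we can assign the $k$-th smallest end of each track to its $k$-th smallest value $p+z$. All resulting triples are proper. ∎

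### 3.3 Schedules with few unused items

We call a schedule *almost perfect* if

- for each link, at most $dP/4$ starts on its $P$ tracks together are unused, and
- for each owner, at most $dP/4$ of its lengths are unused.

**Lemma 3.3** *In an almost perfect schedule, $\mathrm{load}(y)\le2dP$ for all $y$. Moreover, each link has a region, on one of its tracks, in which every point lies in fewer than $d$ occupied intervals owned by sites.*

**Proof:** Consider a track with $f$ unused starts, and hence $f$ unused ends. A triple whose interval contains $y$ has $p\le y<q$. Thus $\mathrm{load}(y)$ is at most the number of used starts $\le y$ minus the number of used ends $\le y$. By (1) and Lemma 3.1,

$$\mathrm{load}(y)\le\mathrm{ref}(y)+f\le d+1+f.\tag{4}$$

Since $f\le dP/4$, this gives the first claim.

Now fix a link $x$. For each of its $2P$ regions $\rho$, let $f(\rho)$ be the number of unused starts on the track of $\rho$. Let $g(\rho)$ be the number of occupied intervals that are owned by $x$ and equal to $\rho$. Every used length $1$ of $x$ is counted in one value $g(\rho)$. Therefore
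$$\sum_\rho\big(g(\rho)-f(\rho)\big)\ge\tfrac34dP-2\cdot\tfrac14dP\ge4P.$$
Some region has $g(\rho)-f(\rho)\ge2$. By (4), each of its points lies in at most $d+1+f(\rho)-g(\rho)\le d-1$ intervals owned by sites. ∎

**Lemma 3.4** *In an almost perfect schedule, every tree has a point in one of its lanes that lies in at least $d$ occupied intervals owned by its site.*

**Proof:** Let $\mathcal T$ be a tree of the site $v$. We consider only triples and intervals owned by $v$. Assume that every point in the lanes of $\mathcal T$ lies in fewer than $d$ of these intervals.

We use the following observation several times. If some intervals start in a half-open interval $W$ and are at least as long as $W$, then they all contain the largest of their starts. So there are fewer than $d$ of them if $W$ lies in a lane of $\mathcal T$. In any case there are at most $2dP$, by Lemma 3.3.

Let $\nu$ be a node of $\mathcal T$ of depth $h$. Write $u=u_\nu$, $b=b_h$ and
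$$J_{j,i}=\big[\,a_j(\nu)+(4i+2)u,\ a_j(\nu)+(4i+3)u\big),\qquad 1\le i\le b.$$
We claim that some triple with a long length of $\nu$ occupies an interval containing one of the sets $J_{j,i}$.

Call a triple *late* if its start belongs to a node $\ge\nu$, and its length either belongs to a node $<\nu$ or is a long length of $\nu$. The nodes $<\nu$ have equally many starts and lengths, and at most $dP/4$ lengths of $v$ are unused. So there are at least $b-dP/4$ late triples. All of them have length at least $u$. We discard four groups.

1. *The start belongs to a tree after $\mathcal T$.* It lies in one of at most $12P^3$ windows of roots, each of length at most $u$. There are at most $24dP^4$ such triples.

2. *The start belongs to $\mathcal T$, but not to the subtree of $\nu$.* By the preorder, it lies in a window of a node $\mu>\nu$ that is a child of a proper ancestor of $\nu$. There are at most $9\sum_{k<h}b_k$ such windows, each of length at most $u$. This accounts for at most $9d\sum_{k<h}b_k\le b/2$ triples.

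3. *The start belongs to the subtree of $\nu$, and the length belongs to a node $<\nu$.* The length is then at least $Qu$, which is the length of a window of $\nu$. There are at most $3d$ such triples.

4. *The start lies in $[a_j(\nu),a_j(\nu)+u)$ or in $J_{j,b}$ for some $j$.* There are at most $6d$ such triples.

Since $dP/4+24dP^4+9d<50dP^4\le b/2$, some late triple remains. It has a long length of $\nu$, and its start $p$ belongs to the subtree of $\nu$.

If $p$ belongs to $\nu$ itself, then $p=a_j(\nu)+4iu$ for some $j$ and $i$, and $[p,p+5u)$ contains $J_{j,i}$. Otherwise, (3) and the removal of group 4 show that $p\in J_{j,i}$ for some $j$ and some $i<b$. Then $[p,p+5u)$ contains $J_{j,i+1}$. This proves the claim.

Now start at the root, and at each node take a step $(j,i)$ for which $J_{j,i}$ is covered as in the claim. We reach a leaf after $d$ steps in some lane $j$. By (3), the anchor $a_j$ of this leaf lies in each of the $d$ corresponding sets $J_{j,i}$. The $d$ intervals that cover these sets are distinct, because their lengths belong to different nodes. This contradicts our assumption. ∎

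**Lemma 3.5** *If there is an almost perfect schedule, then $\psi$ is satisfiable.*

**Proof:** For each link select one region as in Lemma 3.3, and make its literal false. Suppose that all literals of some clause are false. One of the trees of this clause has all its lanes in the selected regions. That tree contradicts Lemma 3.4. ∎

## 4 Instances of Bin Packing with Three Items per Bin

Let $c\ge1$ be the number of extra bins. We apply Section 3 with
$$d=5000c,\qquad B=18(D+1),\qquad P=B^{D+1},$$
and with the copy indices $\beta=(\beta_0,\dots,\beta_D)\in\{1,\dots,B\}^{D+1}$. Let $m$ be the number of starts. There are also $m$ lengths and $m$ ends. We choose their sizes so that every packing into $m+c$ bins contains an almost perfect schedule.

### 4.1 Item sizes

Even sites have *type* $1$, odd sites have type $2$ and links have type $3$. An owner is determined by its type $\tau$ and its vector $o=(o_0,\dots,o_D)$. The owner $o$ of a start on a track of $x$ is either $x$ or an endpoint of $x$. For each coordinate $i$ this implies:

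$$o_i\le x_i,\ \text{ and every owner } o' \text{ of the same type with } o'_i\le x_i \text{ has } o'_i\le o_i.\tag{5}$$

For links this is clear. For sites it holds because $o_i\in\{x_i-1,x_i\}$ and $o'_i$ has the same parity as $o_i$.

Let $K=2B+2$. Each item gets a vector with $D+3$ entries, in the following order.

| item | type entry | entry for $i=0,\dots,D$ | last entry |
|---|---|---|---|
| end $q$ on track $(x,\beta)$ | $10$ | $2\beta_iK^{x_i}$ | $-q$ |
| length $z$ with owner $o$ of type $\tau$ | $\tau$ | $K^{o_i}$ | $z$ |
| start $p$ on track $(x,\beta)$ with owner $o$ of type $\tau$ | $-10-\tau$ | $-2\beta_iK^{x_i}-K^{o_i}$ | $p$ |

All entries have absolute value at most $A=K^{H+1}$, and all but the last are integers. An item with the vector $(w_1,\dots,w_{D+3})$ gets the size
$$\frac13+\sum_{k=1}^{D+3}\frac{w_k}{(20A)^k}.$$
This defines the instance $I$.

Since $A/(20A-1)<1/12$, all sizes lie in $(1/4,1/2)$. Since $3A/(20A-1)<1$, three items fit into a bin if and only if the sum of their vectors is lexicographically at most zero. In particular, every proper triple fits. By Lemma 3.2, $OPT(I)=m$ if $\psi$ is satisfiable.

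### 4.2 Packings with extra bins

Fix a packing of $I$ into $m+c$ bins, some of which may be empty.

For $i=0,\dots,D$, the *symbol $i$* of a track $(x,\beta)$ is the pair $(x_i,\beta_i)$. These pairs are ordered lexicographically. The symbol $i$ of an owner $o$ is $o_i$. The *$k$-prefix* of a track consists of its symbols $0,\dots,k-1$. The $k$-prefix of an owner consists of its type and its symbols $0,\dots,k-1$.

For $0\le k\le D+1$, a bin is *$k$-good* if

- it contains a start, a length and an end,
- the tracks of the start and the end have the same $k$-prefix, and
- the owners of the start and the length have the same $k$-prefix.

An item is *$k$-bad* if its bin is not $k$-good. Note that the $(D+1)$-good bins form a schedule.

**Lemma 4.1** *At most $62c$ starts are $0$-bad.*

**Proof:** No bin holds four items. So at most $3c$ bins hold fewer than three items, and these bins contain at most $6c$ items. Hence at least $m-2c$ bins hold three items.

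The type entries of all items sum to zero, and each is at most $10$. So the type sums of the bins with three items are non-positive integers whose total is at least $-60c$. At least $m-62c$ of these bins have type sum zero. Such a bin contains exactly one start, say of type $\tau$. Its other two type entries sum to $10+\tau$, so they belong to an end and to a length of type $\tau$. The bin is therefore $0$-good. ∎

**Lemma 4.2** *Consider a $k$-good bin with $k\le D$. Let its start have track $(x,\beta)$ and owner $o$, let its end have track $(x',\beta')$, and let its length have owner $o'$. Then $(x'_k,\beta'_k)\le(x_k,\beta_k)$ and $o'_k\le o_k$.*

**Proof:** The type entries sum to zero, and so do the entries for each $i<k$. As the items fit, the entries for $i=k$ have a non-positive sum. With (5) we get
$$2\beta'_kK^{x'_k}+K^{o'_k}\le2\beta_kK^{x_k}+K^{o_k}\le(2\beta_k+1)K^{x_k}<K^{x_k+1}.$$
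Thus $x'_k\le x_k$, and if equality holds then $\beta'_k\le\beta_k$. Also $o'_k\le x_k$, which gives $o'_k\le o_k$ by (5). ∎

We measure the errors by two quantities.

- $E_k$ is the maximum, over all $(x_0,\dots,x_{k-1})$, of the number of $k$-bad starts on tracks whose link begins with these coordinates. All copy indices are counted together.
- $F_k$ is the maximum, over all $k$-prefixes of owners, of the number of $k$-bad starts whose owner has this prefix.

**Lemma 4.3** *For $0\le k\le D$,*
$$E_{k+1}\le BE_k+3F_k,\qquad F_{k+1}\le F_k+6BE_k.$$

**Proof:** We say that a start *misses its track* if it is $k$-bad, or if its track and the track of the end in its bin differ in symbol $k$. It *misses its owner* if it is $k$-bad, or if its owner and the owner of the length in its bin differ in symbol $k$. Every $(k+1)$-bad start misses its track or its owner.

Let $\pi$ be a $k$-prefix of tracks, and let $N(\pi)$ be the number of $k$-bad starts with this prefix. Every track has as many starts as ends, so exactly $N(\pi)$ ends with prefix $\pi$ are $k$-bad.

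Fix a value $a$ of symbol $k$. Let $S$ be the set of starts, and $S'$ the set of ends, whose track has prefix $\pi$ and symbol $k$ at least $a$. Then $|S|=|S'|$. By Lemma 4.2, each end in $S'$ that is not $k$-bad shares its bin with a start in $S$. So all but at most $N(\pi)$ starts in $S$ share a $k$-good bin with an end in $S'$. If such a start has symbol $a$, then the symbol of its end is at least $a$, and by Lemma 4.2 also at most $a$. We conclude that at most $N(\pi)$ starts with the $(k+1)$-prefix $(\pi,a)$ miss their track.

Now fix $(x_0,\dots,x_k)$ and sum this bound over all $(\beta_0,\dots,\beta_k)$. Each prefix $\pi$ occurs $B$ times in the sum. Hence:

(i) Among the starts whose link begins with $(x_0,\dots,x_k)$, at most $BE_k$ miss their track.

Every owner has as many starts as lengths. So the same counting, with lengths in place of ends, gives:

(ii) Among the starts whose owner has a given $(k+1)$-prefix, at most $F_k$ miss their owner.

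The coordinates $(x_0,\dots,x_k)$ of a link determine the corresponding coordinates of its even and its odd endpoint. Thus the owners of the starts in (i) have at most three different $(k+1)$-prefixes. Applying (ii) to each of them proves the first inequality.

Conversely, the $(k+1)$-prefix of a site includes its layer. By (G2), the links incident to sites with this prefix begin with at most six different vectors $(x_0,\dots,x_k)$. If the owner is a link, there is only one such vector. Applying (i) to each of them proves the second inequality. ∎

**Lemma 4.4** *If $OPT(I)\le m+c$, then $\psi$ is satisfiable.*

**Proof:** By Lemma 4.1, $E_0$ and $F_0$ are at most $62c$. Induction with Lemma 4.3 gives
$$E_k\le62c\,(B+18)^k,\qquad F_k\le372c\,(B+18)^k.$$
By the choice of $B$,
$$(B+18)^{D+1}=P\Big(1+\frac1{D+1}\Big)^{D+1}\le3P.$$
So $E_{D+1}$ and $F_{D+1}$ are at most $1116cP\le dP/4$.

Consider the schedule formed by the $(D+1)$-good bins. It leaves at most $E_{D+1}$ starts unused on the tracks of any link. Each owner has as many unused lengths as unused starts, and hence at most $F_{D+1}$. The schedule is almost perfect, and Lemma 3.5 applies. ∎

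### 4.3 Choice of the dimension

The next theorem needs no complexity assumption.

**Theorem 4.1** *Given a sparse formula $\varphi$ of sufficiently large size $s$ and an integer $1\le c\le\lambda(s)$, we can compute in time polynomial in $s$ a bin packing instance $I$ with $3m$ items of sizes in $(1/4,1/2)$, where*
$$s\le m\le s\cdot2^{O\left(\sqrt{c\log s\log\log s}\,+\,c^2\log(2c)\right)}.$$
*If $\varphi$ is satisfiable, then $OPT(I)=m$. Otherwise $OPT(I)>m+c$.*

**Proof:** Apply Lemma 2.2 with $D=\lceil\lambda(s)/\sqrt c\,\rceil$. For large $s$ we have $2\le D\le2\lambda(s)/\sqrt c\le\log s$. Build $I$ from the resulting grid formula. The claims on $OPT(I)$ follow from Section 4.1 and Lemma 4.4.

There are at least $s$ links, so $m\ge s$. By (2) we have $m\le O(Ds^{1+1/D})\cdot\Gamma$. Since $d=O(c)$ and $\log P=O(D\log\log s)$, we obtain
$$\log\frac ms=O\Big(\frac{\log s}{D}+cD\log\log s+c^2\log(2c)\Big).$$
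This is the stated bound, and it is polynomial in $s$ for $c\le\lambda(s)$.

Every site has at most $\Gamma$ nodes. Hence all sizes are integer multiples of $1/(6Q^{\Gamma+1}(20A)^{D+3})$. They have $O(\Gamma\log Q+DH\log K)$ bits, which is polynomial in $s$. All steps of the construction are explicit and take polynomial time. ∎

**Proof of Theorem 1.1:** For (a) we may assume $\delta<1$. Use Theorem 4.1 with $c=\lfloor2\alpha\lambda(s)\rfloor$, where $\alpha\le1/2$. For large $s$,
$$\sqrt{c\log s\log\log s}=o(\log s),\qquad c^2\log(2c)\le4\alpha^2\log s.$$
So we can fix $\alpha>0$ such that $m\le s^{1+\delta}$ for all large $s$. Then $\lambda(m)\le\sqrt2\,\lambda(s)$, and therefore $\alpha\lambda(m)\le c$ for large $s$. An algorithm as in (a) would decide the satisfiability of $\varphi$ in time $2^{O(s^{1-\delta^2})}$. This contradicts ETH.

For (b), Theorem 4.1 gives a constant $C'$, depending on $c$, with $s\le m\le s\,2^{C'\sqrt{\log m\log\log m}}$. For $C=C'+1$ we get $m/2^{C\sqrt{\log m\log\log m}}=o(s)$. An algorithm as in (b) would decide satisfiability in time $2^{o(s)}$. ∎

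## 5 Instances of MKP with Many Identical Bins

**Proof of Theorem 1.2:** Choose $\alpha$, $c$ and $I$ as in the proof of Theorem 1.1(a). Give each item profit $1$, take $m$ bins of capacity $1$, and set $\epsilon=c/(3m)$ and $\alpha'=\alpha/3$.

As $s$ grows, $c$ and $1/\epsilon$ tend to infinity. For large $s$ we thus have $1/\epsilon\le m$ and $\lambda(1/\epsilon)\le\lambda(m)\le c/\alpha$. The number of bins satisfies
$$m=\frac{c}{3\epsilon}\ge\frac{\alpha'}{\epsilon}\,\lambda(1/\epsilon),$$
as required.

If $\varphi$ is satisfiable, the optimum profit is $3m$, so a $(1-\epsilon)$-approximate solution packs at least $3m-c$ items. Conversely, suppose that a solution packs at least $3m-c$ items. The remaining items fit into $c$ extra bins, so $OPT(I)\le m+c$ and $\varphi$ is satisfiable. An algorithm as in the theorem would therefore decide satisfiability in time $2^{O(m^{1-\delta})}\mathrm{poly}(s)=2^{o(s)}$. ∎

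## 6 Remark

Our bounds leave a factor $OPT^{o(1)}$ in the exponent. They do not exclude an algorithm that uses $OPT+1$ bins and runs in time $2^{o(OPT)}\mathrm{poly}(|I|)$. They also use sizes with superlogarithmically many bits, and so they do not cover inputs in unary encoding.

The complexity of additive errors between $\lambda(OPT)$ and $\log OPT$ remains open. The configuration LP can be solved up to an additive constant in polynomial time [11]. Under ETH, an extension of Theorem 1.1(a) to a gap $\omega(\lambda(m))$ would therefore also improve the integrality gap of Ripatti [15].

## References

[1] N. Alon, F. R. K. Chung and R. L. Graham, Routing permutations on graphs via matchings, *SIAM Journal on Discrete Mathematics* 7 (1994).

[2] M. Baumslag and F. Annexstein, A unified framework for off-line permutation routing in parallel networks, *Mathematical Systems Theory* 24 (1991).

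[3] K. Bringmann, A. Dürr and K. Węgrzycki, Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling, arXiv:2603.12999, 2026.

[4] L. Chen, K. Jansen and G. Zhang, On the optimality of approximation schemes for the classical scheduling problem, *SODA* 2014.

[5] I. Doron-Arad, Additive Ω(log* OPT) gap for bin packing with three items per bin, arXiv:2611.09447, 2026.

[6] R. Hoberg and T. Rothvoss, A logarithmic additive integrality gap for bin packing, *SODA* 2017.

[7] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* 63 (2001).

[8] K. Jansen, A fast approximation scheme for the multiple knapsack problem, Bericht Nr. 0916, Institut für Informatik, Christian-Albrechts-Universität zu Kiel, 2010.

[9] K. Jansen, S. Kratsch, D. Marx and I. Schlotter, Bin packing with fixed number of bins revisited, *Journal of Computer and System Sciences* 79 (2013).

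[10] K. Jansen, F. Land and K. Land, Bounding the running time of algorithms for scheduling and packing problems, *SIAM Journal on Discrete Mathematics* 30 (2016).

[11] N. Karmarkar and R. M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, *FOCS* 1982.

[12] D. E. Knuth, *The Art of Computer Programming, Volume 3: Sorting and Searching*, Addison-Wesley, Section 5.3.4.

[13] D. Marx and A. Sidiropoulos, The limited blessing of low dimensionality: when 1−1/d is the best possible exponent for d-dimensional geometric problems, *SoCG* 2014.

[14] OpenAI, Additive hardness and unbounded configuration gaps in bin packing, preprint, github.com/openai/math, September 2026.

[15] A. Ripatti, Slot trees and the additive configuration gap in bin packing, arXiv:2612.24601, 2026.

[16] C. A. Tovey, A simplified NP-complete satisfiability problem, *Discrete Applied Mathematics* 8 (1984).
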